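\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\leaves}[1]{\mathcal{L}(#1)}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hedge}{H_{\mathrm{edge}}}
\newcommand{\Hres}{H_{\mathrm{res}}}
\newcommand{\ddet}{\delta_{\mathrm{det}}}
\newcommand{\cp}{c_p}
\newcommand{\cl}{c_\ell}

\title{One Race Suffices: A Short Proof of the Fixed-Budget\\ Guarantee for Piecewise Smooth Tree Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
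\maketitle

\begin{abstract}
In a multi-fidelity tree bandit, sampling a subtree is cheap and evaluating a chosen leaf is expensive. Jerge and Jana bound the probability of missing the best leaf at budget $B$ by $\ddet+\widetilde O(N)\exp(-\kappa B/\Hedge)$, where $\Hedge$ is additive over the cells in which smoothness fails. Their proof invokes the successive-rejects theorem twice and balances the budget between two phases. We prove the bound from one deterministic lemma and the Gaussian tail inequality, with prefactor $16N$ and an explicit $\kappa$. Cells and leaves compete in a single race, and the lemma rests on the fact that the surviving confidence intervals overlap. The original appendix also asserts that $\kappa$ is universal. We show that no algorithm achieves this, and we obtain a universal constant once two omitted costs are counted. The same lemma gives a regret bound that is additive in the number of discontinuities.
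\end{abstract}

\section{Introduction}

Choosing among models, prompts, or partial generations often amounts to searching a tree. A random leaf of a subtree can be sampled cheaply, while a specified leaf is costly to evaluate. Nearby leaves usually have similar values, but a few subtrees contain a jump, and there the average says little about the maximum.

The Canopy method of \citet{canopy} flags such subtrees and examines them leaf by leaf. Its main guarantee, their Theorem~2, states that for some $\kappa>0$ the leaf $\widehat x$ returned at cost budget $B$ satisfies
\begin{equation}
\Prob(\widehat x\ne x^\star)\;\le\;\ddet+\widetilde O(N)\exp(-\kappa B/\Hedge).
\label{eq:target}
\end{equation}
Here $x^\star$ is the best of $N$ leaves, $\ddet$ is the probability of flagging incorrectly, and $\Hedge$ is a smooth term plus one term per flagged cell.

The original argument searches the smooth cells and the flagged leaves separately. It imports the successive-rejects theorem \citep{abm} for each search and then divides the budget between them. It also leaves two steps open: the winners of the two searches are never compared, and the smooth search ends at a cell rather than a leaf. Can a single direct argument prove \eqref{eq:target}?

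\paragraph{Contributions.}
First, we prove \eqref{eq:target} using one loop and one lemma (Theorem~\ref{thm:main}). The proof has no budget split, no ordering of the gaps, and no case distinction on where the optimum lies. It uses no bandit theorem and no lemma of \citet{canopy}. Second, we show that the worst-case dependence of our $\kappa$ on the cost ratio and the noise level is necessary (Proposition~\ref{prop:lower}). Third, the same lemma yields a counterpart of their regret guarantee (Theorem~\ref{thm:regret}).

\paragraph{Scope of the result.}
We prove \eqref{eq:target} for every instance and budget, with the original $\Hedge$. The restatement in Appendix~B of \citet{canopy} adds that $\kappa$ is universal. That addition is false, because $\Hedge$ omits the search inside smooth cells and the rounding of sample sizes. With these two costs accounted for, we obtain $\kappa=2^{-10}$.

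The original identification algorithm is described only in outline, as pruning followed by a race, and Algorithm~\ref{alg:race} is our implementation of it. The original budget split uses the ratio of the two parts of $\Hedge$, whereas our tuning uses their sum. Corollary~\ref{cor:free} needs neither and loses a squared logarithm in $\kappa$.

\section{Background}

\paragraph{Racing and adaptive refinement.}
A race keeps a confidence interval for each candidate and drops a candidate once its interval falls below another \citep{maron,evendar}. On a metric space or a tree, one also refines a region when its statistical error becomes smaller than its diameter \citep{ksu,hct}. \citet{blin} combine elimination with refinement for Lipschitz bandits. Our algorithm belongs to this family.

\paragraph{Fixed-budget identification.}
For ordinary bandits of known complexity $H$, the UCB-E algorithm of \citet{abm} takes its confidence parameter proportional to $B/H$ and obtains an error exponent of that order. We borrow this tuning. When $H$ is unknown, a loss logarithmic in the number of arms is unavoidable in the worst case \citep{cl,degenne}.

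\section{Theory}

Section~\ref{sec:setup} fixes the model, Section~\ref{sec:race} gives the race and its lemma, and Section~\ref{sec:guarantees} states the guarantees. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of \eqref{eq:target}.

\subsection{Notation and Preliminaries}
\label{sec:setup}

\paragraph{The structure.}
The tree is complete and $b$-ary, with $b\ge2$ and depth $D\ge1$. It has $N=b^D$ leaves and fewer than $2N$ nodes. Leaf $x$ has mean $\mu(x)\in[0,1]$. The best leaf $x^\star$ is unique and has mean $\mu^\star$. Put $\Delta_x=\mu^\star-\mu(x)$ and $\Delta=\min_{x\ne x^\star}\Delta_x$. For a node $v$, let $\leaves v$ be its set of leaves and $f(v)$ the average of their means.

There are $K$ discontinuities, each located at a leaf. An internal node containing one is a \emph{jump cell}, so there are at most $KD$ jump cells. All other nodes, including all leaves, are \emph{smooth}. Define the width $w(v)=L\rho^\ell$ for an internal node at level $\ell$, and $w(v)=0$ for a leaf, where $L>0$ and $\rho\in(0,1)$ are known. Piecewise smoothness means
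\begin{equation}
|\mu(x)-\mu(y)|\le w(v)\qquad\text{for every smooth $v$ and all }x,y\in\leaves v .
\label{eq:smooth}
\end{equation}

\paragraph{Feedback.}
A query at $v$ returns $\mu(Y)+\eta$. Here $Y$ is an unobserved uniform element of $\leaves v$, and $\eta\sim\mathcal N(0,\sigma^2)$ is fresh noise with known $\sigma>0$. The query costs $c(v)$, which is $\cp>0$ at an internal node and $\cl\ge\cp$ at a leaf. Our upper bounds allow any known costs in $[\cp,\cl]$.

\paragraph{The original complexity.}
Successful detection leaves disjoint flagged cells $C_1,\dots,C_K$ and, outside them, a family $\U$ of smooth cells at a level $\ell^*$. Each cell of $\U$ has $m=b^{D-\ell^*}$ leaves. Any pruning used to form $\U$ is sound, so $x^\star$ lies in a cell of $\U$ or in some $C_k$. With $\Delta_u=\max_{u'\in\U}f(u')-f(u)$, \citet[Appendix~B]{canopy} define
\begin{equation}
\Hedge=
\underbrace{\cp\sum_{u\in\U}\frac{\sigma^2}{\max(\Delta_u-2L\rho^{\ell^*},\Delta)^2}}_{c_0}
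+\sum_{k=1}^K\cl\underbrace{\sum_{x\in C_k}\frac{\sigma^2}{\max(\Delta_x,\Delta)^2}}_{h_k}.
\label{eq:hedge}
\end{equation}

\subsection{The Race}
\label{sec:race}

The race starts from a family $A_0$ of disjoint smooth nodes, one of which contains $x^\star$. It always works on the node with the longest interval. It splits that node if the width accounts for at least half of the length, and otherwise draws a fresh batch twice as large as the previous one.

\begin{algorithm}[ht]
\caption{The race. Every node starts with $r(v)=\infty$, $I(v)=\mathbb R$, and $t(v)=t_0(v)$.}
\label{alg:race}
\begin{algorithmic}[1]
\Require starting family $A_0$; parameter $a>0$; first batch sizes $t_0(v)$; budget $B$
\State $A\gets A_0$
\While{$A$ is not a single leaf}
  \State choose $v\in A$ maximizing $r(v)+w(v)$
  \If{$r(v)\le w(v)$}
    \State replace $v$ in $A$ by its children
  \Else
    \State request a batch of $t(v)$ queries at $v$; \textbf{abort} if the total cost would exceed $B$
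    \State $\bar X\gets$ the mean of this batch; \quad $r(v)\gets\sigma\sqrt{2a/t(v)}$
    \State $I(v)\gets[\bar X-r(v)-w(v),\ \bar X+r(v)+w(v)]$; \quad $t(v)\gets2t(v)$
    \State delete each node of $A$ whose interval lies strictly below that of another node of $A$
  \EndIf
\EndWhile
\State \Return the leaf in $A$
\end{algorithmic}
\end{algorithm}

For the analysis, define the gap of a node by
\[
g(v)=\max\Big\{\Delta,\ \max_{x\in\leaves v}\Delta_x\Big\}\in(0,1],
\]
and call $v$ \emph{unresolved} if $g(v)\le8w(v)$. A leaf is never unresolved. Let $V$ be the smallest set that contains $A_0$ and the children of each of its unresolved members. Every node of $V$ is smooth. Put
\begin{equation}
H=\sum_{v\in V}\frac{c(v)\,\sigma^2}{g(v)^2},\qquad W=\sum_{v\in V}c(v).
\label{eq:H}
\end{equation}

A batch of size $t$ is \emph{good} if its average noise is at most $\sigma\sqrt{2a/t}$ in absolute value, and \emph{bad} otherwise. The size of a batch is fixed before it is drawn. The bound $\Prob(|Z|>z)\le2e^{-z^2/2}$ for a standard Gaussian $Z$ therefore gives, for every $i$,
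\begin{equation}
\Prob(\text{an $i$-th batch is drawn and is bad})\le2e^{-a}.
\label{eq:tail}
\end{equation}

\begin{lemma}
\label{lem:race}
As long as every batch drawn is good, $A\subseteq V$ and some node of $A$ contains $x^\star$. Moreover, the number of queries requested at any node $v$, including a pending request, is at most
\[
t_0(v)+\frac{512\,a\sigma^2}{g(v)^2}.
\]
\end{lemma}

\begin{remark}
Every surviving interval meets the one that contains $\mu^\star$. Hence every surviving gap is at most twice the length of the longest interval, which belongs to the chosen node (Appendix~\ref{app:lemma}).
\end{remark}

\subsection{Guarantees}
\label{sec:guarantees}

\paragraph{Fixed-budget identification.}
Let $A_0$ consist of the cells of $\U$ and the individual leaves of $C_1,\dots,C_K$. An aborted race counts as an error.

\begin{assumption}
\label{as:det}
Detection precedes the race and, with probability at least $1-\ddet$, returns the families $C_1,\dots,C_K$ and $\U$ of Section~\ref{sec:setup}.
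\end{assumption}

This is the setting of the original theorem, where $\ddet$ is defined as the probability that detection fails and all of $B$ goes to the subsequent search. The margin assumed there serves only to make $\ddet$ small (Remark~\ref{rem:detector}).

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:det}, let $\bar H\ge H$, and run the race with
\[
a=\frac{B}{1024\bar H},\qquad t_0(v)=\Big\lceil\frac{B}{8N c(v)}\Big\rceil .
\]
\begin{enumerate}
\item[(a)] If $B\ge4W$, then $\Prob(\mathrm{error})\le\ddet+16N\exp\big(-B/(1024\bar H)\big)$.
\item[(b)] Let $\theta=1$ if every cell of $\U$ costs $\cp$ and none is unresolved, and let $\theta=2m\cl/\cp$ otherwise. Then $H\le\theta\Hedge$. With $\bar H=\theta\Hedge$, for every $B>0$,
\[
\Prob(\mathrm{error})\le\ddet+16N\exp(-\kappa B/\Hedge),
\qquad \kappa=\frac{\min\{2^{-10},\,\sigma^2/2\}}{\theta}.
\]
\end{enumerate}
\end{theorem}

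\begin{remark}
Each batch costs at least $B/(8N)$, so there are at most $8N$ batches. If all are good, summing Lemma~\ref{lem:race} over $V$ shows that the race finishes within the budget (Appendix~\ref{app:main}).
\end{remark}

Part (b) is \eqref{eq:target}. The case $\theta=1$ includes instances in which the optimum is flagged and the smooth cells are well separated from it. It also includes the reading of \eqref{eq:hedge} in which the cells of $\U$ are single leaves sampled at probe cost. In both situations, part (a) gives the universal constant $2^{-10}$ with $\bar H=\Hedge$ as soon as the budget pays for four queries per candidate.

In general, let $\Hres$ be the part of the sum $H$ over $V\setminus A_0$, which is the cost of searching inside the smooth cells. If the cells of $\U$ cost $\cp$, the same proof gives $H\le\Hedge+\Hres$. Thus part (a) keeps both a universal constant and the additive charge $\cl h_k$ per flagged cell.

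\begin{corollary}
\label{cor:free}
Let $j=\max\{1,\lceil\log_2(H/(\cp\sigma^2))\rceil\}$, and let $\kappa$ be as in Theorem~\ref{thm:main}. Under Assumption~\ref{as:det}, an algorithm given no information about the gaps or complexities satisfies, for every $B>0$,
\[
\Prob(\mathrm{error})\le\ddet+16Nj\exp\Big(-\frac{\kappa}{2j(j+1)}\cdot\frac{B}{\Hedge}\Big).
\]
\end{corollary}

The next result shows that the factors $\cp/\cl$ and $\min\{1,\sigma^2\}$ in $\kappa$ cannot be removed. It makes no claim about the factor $m$.

\begin{proposition}
\label{prop:lower}
Consider a tree with two leaves, each of cost $\cl$, whose means are $1/4$ and $3/4$ in unknown order. Take $L=1$, $K=0$, and $\ddet=0$. Suppose an algorithm has error at most $P\exp(-\kappa B/\Hedge)$ for both orders and every $B>0$, where $P\ge1$ is a constant. Then, even if the algorithm is told $\Hedge$,
\[
\kappa\le\frac{\cp}{\cl}\min\Big\{\frac14,\ 8\sigma^2\log(2P)\Big\}.
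\]
\end{proposition}

\begin{remark}
Probes cannot detect a permutation of sibling leaves. \citet{canopy} make this observation for a flagged cell, and we apply it to a smooth one (Appendix~\ref{app:lower}). There is no conflict with their Lean development, which by their account takes the guarantees of the two phases as hypotheses.
\end{remark}

\paragraph{Regret.}
Now the learner queries one node $v_s$ in each round $s$, and $R_n=\sum_{s\le n}(\mu^\star-f(v_s))$. We say that the smooth part has near-optimality dimension $d$ if, for some $C_0$ and every level $\ell<D$, at most $C_0\rho^{-d\ell}$ smooth nodes at that level contain a leaf of gap at most $8L\rho^\ell$. Let $\Delta_{\min}$ be the least positive value of $\min_{x\in\leaves v}\Delta_x$ over jump cells $v$, or $\infty$ if there is none. Let $D_\star\le\log_bN$ be the number of jump cells containing $x^\star$.

\begin{theorem}
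\label{thm:regret}
Suppose the jump cells have been identified, and let $n\ge2$. Run the race from the maximal smooth nodes with $a=2\log n$, $t_0\equiv1$, and $B=\infty$. If it finishes, query its output in all remaining rounds. With probability at least $1-2/n$,
\[
R_n\le C_1\,n^{(d+1)/(d+2)}+C_2\,\frac{KD\log n}{\Delta_{\min}}.
\]
Here $C_2=O(b(1+\sigma^2))$ and $C_1=C(D_\star+\log n)\log n$, where $C$ depends only on $(b,L,\rho,d,C_0,\sigma)$.
\end{theorem}

\begin{remark}
The proof sums Lemma~\ref{lem:race} with gaps in place of costs (Appendix~\ref{app:regret}). The bound has the form of Theorem~3 of \citet{canopy}, whose proof also absorbs logarithms into $C_1$. It is not the identical statement: ours concerns the race rather than the optimistic descent, and our constants depend on $b$, $\sigma$, and $D_\star$.
\end{remark}

\section{Related Work}

\paragraph{Piecewise smooth and multi-fidelity trees.}
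The model, the complexity $\Hedge$, and the form of both guarantees are due to \citet{canopy}. We know of no other proof of their fixed-budget theorem. Their regret argument relies on the analysis of HOO \citep{hoo}. Their data-driven bias certificate is a separate result, which we neither use nor reprove. \citet{chen} also use confidence intervals for two-fidelity tree search, in the different setting of minimax trees at fixed confidence with a deterministic cheap oracle.

\paragraph{Sources of the argument.}
The overlap argument is the classical analysis of elimination \citep{evendar}, and the closest algorithm we know is that of \citet{blin}. The splitting rule follows \citet{hct} and also appears in Canopy. Sampling the more uncertain contender is familiar from \citet{ugape}. \citet{fc2fb} convert fixed-confidence algorithms to fixed budget, by tuning when the complexity is known and by restarts when it is not. Corollary~\ref{cor:free} uses their restart idea with different budget shares. Our contribution is to apply these ideas to both fidelities in one race, and to impose a minimum batch cost so that the union bound is independent of the budget and the gaps.

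\section{Discussion}

A leaf is a cell of width zero. Once the flagged cells are broken into leaves, both fidelities can therefore share one race, and additivity in the discontinuities follows from the cost being a sum over nodes. The analysis of the race uses Gaussianity only in \eqref{eq:tail}, so it also covers sub-Gaussian noise. We have not optimized constants. On unstructured instances successive rejects adapts to unknown complexity at the price of a single factor $\log N$, and we leave open whether Corollary~\ref{cor:free} can be improved to match this on trees.

\appendix
\section*{Appendix}

\section{Analysis of the Race}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:race}]
\textbf{Step 1: The optimum survives.}
Every node $u\in A$ is smooth, because children of smooth nodes are smooth. Fix $x\in\leaves u$. By \eqref{eq:smooth}, the noiseless part of each query at $u$ is within $w(u)$ of $\mu(x)$. The mean of a good batch is therefore within $r(u)+w(u)$ of $\mu(x)$. So $I(u)$ contains the mean of every leaf under $u$, as it also does before the first batch.

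The interval of the node containing $x^\star$ thus contains $\mu^\star$, and every other interval contains a number at most $\mu^\star$. That node is never deleted. If it is split, one of its children contains $x^\star$.

\medskip\noindent\textbf{Step 2: The chosen node has a small gap.}
Let $v$ be the chosen node. By the deletion rule, the intervals of the nodes of $A$ intersect pairwise. By the choice of $v$, each has length at most $2(r(v)+w(v))$. Every leaf $x$ under a node of $A$ therefore has $\Delta_x\le4(r(v)+w(v))$. There are at least two such leaves while the loop runs, so $\Delta$ obeys the same bound. Hence
\begin{equation}
g(v)\le4\big(r(v)+w(v)\big)\le8\max\{r(v),w(v)\}.
\label{eq:key}
\end{equation}

\medskip\noindent\textbf{Step 3: Splits and batches.}
If $v$ is split, \eqref{eq:key} reads $g(v)\le8w(v)$. Then $v$ is unresolved, so $A\subseteq V$ is preserved.

If instead a batch of size $t$ is requested and it is not the first at $v$, then the previous batch had size $t/2$, and \eqref{eq:key} reads $g(v)\le8r(v)=8\sigma\sqrt{4a/t}$. So $t\le256a\sigma^2/g(v)^2$. Since batch sizes double, all requests at $v$ up to this one total less than $2t\le512a\sigma^2/g(v)^2$. If only the first batch has been requested, the total is $t_0(v)$.
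\end{proof}

\section{Complexity of Fixed-Budget Identification}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Condition on successful detection. Its failure contributes at most $\ddet$.

\medskip\noindent\textbf{Step 1: The error bound.}
Every batch costs at least $B/(8N)$, so at most $8N$ are drawn. There are finitely many splits, so the race either aborts or returns a leaf. By \eqref{eq:tail}, all batches are good except with probability $16Ne^{-a}$. In that case, by Lemma~\ref{lem:race} and $|V|<2N$, the cost of all requests is at most
\[
\sum_{v\in V}c(v)\Big(1+\frac{B}{8Nc(v)}+\frac{512a\sigma^2}{g(v)^2}\Big)
\le W+\frac B4+512aH\le\frac B4+\frac B4+\frac B2=B
\]
when $B\ge4W$. The race does not abort, and by the lemma it returns $x^\star$. This proves (a).

\medskip\noindent\textbf{Step 2: Comparison with $\Hedge$.}
A flagged leaf $x$ has $g(x)=\max(\Delta_x,\Delta)$, so the flagged leaves contribute at most $\sum_k\cl h_k$ to $H$. For $u\in\U$, every $x\in\leaves u$ has
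\[
\Delta_x\ge\mu^\star-f(u)-L\rho^{\ell^*}\ge\Delta_u-L\rho^{\ell^*}.
\]
Thus every node $v$ at or below $u$ has $g(v)\ge\max(\Delta_u-2L\rho^{\ell^*},\Delta)$.

If every cell of $\U$ costs $\cp$ and none is unresolved, then $V=A_0$ and these cells contribute at most $c_0$. In any case, fewer than $2m$ nodes lie at or below each $u$, and each costs at most $\cl$, so together they contribute at most $(2m\cl/\cp)c_0$. Hence $H\le\theta\Hedge$, and (b) follows from (a) when $B\ge4W$.

When $B<4W$, use $H\ge\sigma^2W$, which holds because $g\le1$. Then $\kappa B/\Hedge\le\sigma^2B/(2H)<2$, and the bound in (b) exceeds $16e^{-2}>1$.
\end{proof}

The number $2N$ was used only as a bound on $|V|$. Replacing it in $t_0$ by any known $M\ge|V|$ changes the prefactor to $8M$.

\begin{remark}
\label{rem:detector}
The theorem applies to any detector. For completeness, here is one for the case in which the leaf means of each tested jump cell $v$ have standard deviation at least $w(v)+\gamma$. For two probes $X,X'$ of a cell, $Z=(X-X')^2/2-\sigma^2$ is an unbiased estimate of the variance of its leaf means. Also $\operatorname{Var}Z\le(1+12\sigma^2+12\sigma^4)/4\le(1+2\sigma^2)^2$. Compare the average of $\lceil16(1+2\sigma^2)^2/\gamma^4\rceil$ copies of $Z$ with $w(v)^2+\gamma^2/2$. By Chebyshev's inequality this misclassifies the cell with probability at most $1/4$. A majority vote over $O(\log(N/\ddet))$ repetitions then classifies all tested cells correctly with probability at least $1-\ddet$.
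\end{remark}

\subsection{Proof of Corollary~\ref{cor:free}}

\begin{proof}
For $i=1,2,\dots$, run a fresh race, tuned as in Theorem~\ref{thm:main}, with budget $B_i=B/(i(i+1))$ and guess $\bar H_i=2^i\cp\sigma^2$. Return the output of the first race that does not abort, and give up once $B_i<\cp$. The budgets sum to at most $B$.

Since $H\ge\cp\sigma^2$, we have $H\le\bar H_j\le2H$. If $B_j<4W$, the claimed bound exceeds $1$, as in the previous proof. Otherwise, condition on successful detection and suppose that the first $j$ races draw no bad batch. By Lemma~\ref{lem:race}, which holds for every $a$, none of them returns a wrong leaf. By Step~1 of the previous proof, race $j$ does not abort if it is reached. The parameters $a_i=B_i/(1024\bar H_i)$ decrease, so the conditional error is at most $16Nje^{-a_j}$. Finally,
\[
a_j\ge\frac{B}{2048\,j(j+1)H}\ge\frac{\kappa B}{2j(j+1)\Hedge}.\qedhere
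\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
Write the left and right means as $1/2+\xi/4$ and $1/2-\xi/4$, with $\xi$ uniform on $\{-1,1\}$. The law of a probe does not depend on $\xi$. An evaluation of either leaf has law $\mathcal N(\xi/4,\sigma^2)$ after subtracting $1/2$ and, for the right leaf, changing sign. So any algorithm can be simulated from $q=\lfloor B/\cl\rfloor$ independent samples of this law.

The optimal test of $\xi$ takes the sign of their sum. It errs with probability $\bar\Phi(\sqrt q/(4\sigma))$, where $\bar\Phi$ is the standard Gaussian upper tail. Since $\Delta=1/2$ and $|\U|\le2$, we have $\Hedge\le8\cp\sigma^2$ for either choice of $\ell^*$. Consequently, for all $B>0$,
\[
\bar\Phi\Big(\frac{\sqrt{\lfloor B/\cl\rfloor}}{4\sigma}\Big)\le P\exp\Big(-\frac{\kappa B}{8\cp\sigma^2}\Big).
\]
Letting $B\to\infty$ and using $\log\bar\Phi(z)\sim-z^2/2$ gives $\kappa\le\cp/(4\cl)$. For $B<\cl$ the left side is $1/2$, so letting $B\uparrow\cl$ gives $\kappa\le8\sigma^2\log(2P)\,\cp/\cl$.
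\end{proof}

\section{Regret Analysis}
\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\textbf{Step 1: Regret at one node.}
At most $n$ batches begin within $n$ rounds. By \eqref{eq:tail}, all are good except with probability $2ne^{-a}=2/n$. Assume that they are. By Lemma~\ref{lem:race}, the rounds after the race finishes incur no regret. During the race only nodes $v\in V$ are queried, each at most $Q/g(v)^2$ times, where $Q=1+1024\sigma^2\log n$. A query at $v$ has regret $\mu^\star-f(v)\le g(v)$. So $v$ contributes at most $Q/g(v)$.

\medskip\noindent\textbf{Step 2: Children of suboptimal jump cells.}
At most $bKD$ nodes of $A_0$ have as parent a jump cell that does not contain $x^\star$. Each has $g(v)\ge\Delta_{\min}$. Together they contribute at most $bKDQ/\Delta_{\min}$, which is the second term of the bound.

\medskip\noindent\textbf{Step 3: The other nodes.}
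Let $\eps=n^{-1/(d+2)}$. Queries at nodes with $g(v)\le\eps$ contribute at most $n\eps$. Each remaining node contributes at most $Q/\eps$, so it suffices to count them.

At most $1+bD_\star$ of them lie in $A_0$, being the root or children of jump cells that contain $x^\star$. Any other has a smooth unresolved parent $p$, whose level $\ell$ satisfies $\eps<g(v)\le g(p)\le8L\rho^\ell$. There are $O(\log n)$ such levels, and each has at most $C_0(8L/\eps)^d$ smooth unresolved nodes. The total for this step is at most
\[
n\eps+\frac Q\eps\Big(1+bD_\star+O(\eps^{-d}\log n)\Big)
=O\big((D_\star+\log n)\log n\big)\,n^{(d+1)/(d+2)}.\qedhere
\]
\end{proof}

\end{document}
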